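# Magic-Free Replica Shadows: Stabilizer Circuits Efficiently Estimate tr(ρ^t) Exactly When t Is a Power of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint measurements on $t$ replicas give efficient access to the nonlinear properties $\operatorname{tr}(O\rho^t)$ of an $n$-qubit state. For $t=2$ they need only Clifford gates, while the known circuits for higher orders consume magic in proportion to $n$. We show that the need for magic depends on the arithmetic of $t$. For every fixed power of two, we construct an auxiliary-free adaptive Clifford circuit that matches the variance of replica shadows up to a constant. For every other fixed $t$, we prove that a protocol with $t$ replicas per round needs $\Omega(n)$ $T$ gates or exponentially many samples. The distinction survives unlimited quantum memory. The optimal dimension-free sample complexity of estimating $\operatorname{tr}(\rho^t)$ to error $\epsilon$ by stabilizer operations is $\Theta(\epsilon^{-2})$ when $t$ is a power of two, and $\exp\exp\Theta(\epsilon^{-1/(t-1)})$ otherwise. In particular, the fourth moment is far easier to measure without magic than the third.

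---

*Introduction—*Quantities of the form $\operatorname{tr}(O\rho^t)$ underlie Rényi entropies, entanglement detection, and virtual distillation [1,2]. They can be estimated from single copies, for example by classical shadows [3], but the sample cost is then exponential in the qubit number $n$ [4,5]. Joint measurements on $t$ replicas remove this cost [1], and fewer replicas do not suffice in general [6]. The auxiliary-free replica shadow (AFRS) protocol of Liu, Li, Yuan, Zhu, and Zhou [7] uses one such measurement to estimate many observables at once.

On error-corrected hardware, the expensive part of a circuit is its non-Clifford content, or magic. For $t=2$ none is needed. Bell sampling yields the purity [8], and Ref. [7] compiles the whole AFRS measurement into adaptive Clifford gates. For $t>2$, that work points to non-Clifford phases and leaves the compilation open. Its magic-free substitute, which multiplies $t=2$ estimators, has a variance bound exponential in $n$. This raises a question that goes beyond any particular circuit: which moments can be measured efficiently without magic?

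Here, we show that the answer is the powers of two. We give a Clifford-only replica shadow protocol for $t=4,8,16,\dots$, and we prove lower bounds against arbitrary adaptive stabilizer protocols for all remaining orders. Both directions come from one fact. A permutation of replicas acts unipotently over $\mathbb F_2$ exactly when its order is a power of two.

*Replica shadows and stabilizer protocols—*Let $d=2^n$. In shadow estimation [3], one applies a random $V$ from an ensemble $\mathcal E$, such as the local or global Clifford group, and measures $\mathbf b\in\mathbb F_2^n$. The snapshot $\hat\rho=\mathcal M^{-1}(V^\dagger|\mathbf b\rangle\langle\mathbf b|V)$ is unbiased, where $\mathcal M$ is the measurement channel. The variance of $\operatorname{tr}(O\hat\rho)$ is at most the squared shadow norm $\|O_0\|_{\mathrm{sh},\mathcal E}^2$ of the traceless part of $O$.

AFRS applies the same $V$ to $t$ replicas. Write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_t)\in\mathbb F_2^{nt}$ for a basis string and $S_t$ for the cyclic shift of its blocks. Let $Q_{\mathbf b}$ be the diagonal operator whose entry $Q_{\mathbf b}(\mathbf x)$ is the fraction of blocks equal to $\mathbf b$. The protocol rests on the identity [7]

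$$\operatorname{tr}\big[(V\rho V^\dagger)^{\otimes t}S_tQ_{\mathbf b}\big]=\langle\mathbf b|V\rho^tV^\dagger|\mathbf b\rangle. \tag{1}$$

A *stabilizer operation* consists of Clifford gates, Pauli measurements, any number of auxiliary qubits in $|0\rangle$, and randomized classical feed-forward. A *$(k,\tau)$-protocol* runs for $M$ rounds. In each round it applies a stabilizer operation to $k$ fresh replicas and to $\tau$ extra qubits in any state $\omega$ of its choice. It keeps only the classical record, on which later rounds may depend. It uses $N=kM$ samples. By gate teleportation, this covers Clifford+$T$ circuits with $\tau$ $T$ gates per round.

To *estimate* a quantity means to be within additive error $\epsilon$ with probability at least $2/3$ on every $n$-qubit state. Asymptotic notation in the theorems hides constants that depend only on $t$.

*Clifford-only replica shadows—*The AFRS measurement is a Fourier transform on each cyclic class $\{S_t^i\mathbf x\}_i$. Identifying the class is a nonlinear task. We measure its affine hull instead.

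**Observation 1.** *If $t$ is a power of two, the affine hulls of the cyclic classes partition $\mathbb F_2^{nt}$ and have dimension at most $t-1$. The projective measurement onto them is realized by $t$ layers of adaptive parity measurements.*

This measurement commutes with $S_t$ and every $Q_{\mathbf b}$. It therefore compresses the problem from $nt$ qubits to at most $t-1$ qubits without losing any signal. A random Pauli measurement on the remaining qubits then produces a weight $f$ and a string $\mathbf b$. The construction is given in END MATTER.

**Theorem 1.** *Let $t\ge2$ be a power of two and $\kappa_t=\max\{1,\,2^{t-2}-\tfrac12\}$. There is an auxiliary-free adaptive Clifford circuit with $O(n)$ gates on the $t$ rotated replicas whose output $(f,\mathbf b)$ gives an unbiased estimator*

$$\widehat{\rho^t}=f\,\mathcal M^{-1}\big(V^\dagger|\mathbf b\rangle\langle\mathbf b|V\big)$$

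*of $\rho^t$. For every observable $O$,*

$$\operatorname{Var}\big[\operatorname{tr}(O\widehat{\rho^t})\big]\le\kappa_t\big(\|O_0\|_{\mathrm{sh},\mathcal E}^2+\|O\|_\infty^2\big). \tag{2}$$

*Moreover, $\mathbb Ef=\operatorname{tr}(\rho^t)$ and $\mathbb Ef^2\le\kappa_t$.*

For $t=2$, Eq. (2) is the AFRS bound. For $t=4$, it shows that fourth-order virtual distillation needs no magic, at the price of a factor $7/2$ in the variance bound. The factor $\kappa_t$ can be removed by finishing the exact AFRS measurement on the remaining qubits, with a unitary whose size is independent of $n$.

*Magic cost of the remaining orders—*One might hope to reach $t=3$ by a cleverer circuit, or by adding replicas. The next theorem bounds all such attempts.

**Theorem 2.** *Suppose $t\ge3$ is not a power of two. There is $c_t>0$ with the following property. Let $k\ge2$, $\epsilon=c_t(k\log_2k)^{-t}$, and $d\ge100(t+1)/\epsilon$. Every $(k,\tau)$-protocol that estimates $\operatorname{tr}(\rho^t)$ to error $\epsilon$ uses*

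$$N\ge\tfrac1{10}\,2^{(n-3\tau)/2} \tag{3}$$

*samples.*

For fixed $k$, the error is a constant. For $k=\operatorname{poly}(n)$, it is inverse polynomial. The bound extends to $\operatorname{tr}(O\rho^t)$ for any Pauli $O$, with $n$ replaced by $n-1$. To see this, map $O$ to $Z_1$ by a Clifford unitary and use inputs $|0\rangle\langle0|\otimes\rho$.

**Corollary 1.** *Fix $t\ge3$ that is not a power of two. Every Clifford+$T$ implementation of the AFRS measurement needs at least $n/3-O(1)$ $T$ gates, even with auxiliary qubits and feed-forward. The number of $T$ gates per round required to estimate $\operatorname{tr}(\rho^t)$ to a small constant error, with $t$ replicas per round and $O(1)$ samples, is $\Theta(n)$.*

Indeed, AFRS achieves constant error with $O(1)$ samples, so Eq. (3) with $k=t$ forces $3\tau\ge n-O(1)$. The generalized swap test [1] uses $O(n)$ Toffoli gates and gives the matching upper bound.

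*Unlimited quantum memory—*We now allow one stabilizer operation to act on all samples jointly. Let $N_t(\epsilon)$ be the least $N$ such that, for every $n$, some stabilizer operation on $\rho^{\otimes N}$ estimates $\operatorname{tr}(\rho^t)$ to error $\epsilon$. With unrestricted gates, the corresponding number is $\Theta(\epsilon^{-2})$ for all $t\ge2$.

**Theorem 3.** *For every fixed integer $t\ge2$, as $\epsilon\to0$,*

$$N_t(\epsilon)=\begin{cases}\Theta(\epsilon^{-2}), & t\text{ a power of two},\\[2pt] \exp\exp\Theta\big(\epsilon^{-1/(t-1)}\big), & \text{otherwise}.\end{cases} \tag{4}$$

*The lower bounds still hold if $\tau=o(n)$ qubits in an arbitrary state are supplied.*

The reason for the second line is as follows. In large dimension, a stabilizer operation sees only the moments of orders $2,4,8,\dots$ of our hard instances. These moments do determine the spectrum, but very unstably. One must go to order $2^J$ with $J\sim\epsilon^{-1/(t-1)}$, and that moment is doubly exponentially small. The upper bound also shows that the error in Theorem 2 has to decrease with $k$.

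We add three remarks on earlier work. First, Refs. [4–6] limit the number of replicas and allow arbitrary gates. Our lower bounds apply when replicas are plentiful. We borrow from Ref. [6] the use of moment-matched mixtures of Haar-random states, and Lemma S4 follows their reduction to independent rounds.

Second, limits on state discrimination by stabilizer operations were studied in Refs. [9,10]. The closest work is by Liu, Helsen, and Lami [10], who proved an exponential gap and a linear $T$-count bound for an explicit pair of mixed stabilizer states. The potential function in Lemma S1 and its one-step contraction appear in their work. The new ingredient is Lemma S2, which counts the contracting steps for arbitrary permutations and permutation groups. Together with Lemmas S3 and S5, it turns the contraction into a classification of moments.

Third, a four-replica circuit for squared nonlinear Pauli signals was given in Ref. [11]. We know of no earlier magic-free protocol for $\operatorname{tr}(\rho^4)$ with dimension-free sample cost.

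*Discussions—*We have determined which state moments are efficiently accessible to stabilizer operations, and the price of the others in $T$ gates and in samples. The estimator $f$ works for any permutation of qubits whose $t$-th power is the identity. It therefore also covers subsystem moments and partial-transpose moments of order $2^a$.

Two questions remain open. The constant $\kappa_t$ is exponential in $t$, and we do not know whether this is necessary. Also, our proof of Theorem 3 needs $n\gtrsim N^5$. Our results thus do not exclude a magic-free protocol with $\operatorname{poly}(n,1/\epsilon)$ samples whose memory grows polynomially with both $n$ and $1/\epsilon$.

---

## END MATTER

*Measuring the affine hull—*Let $t$ be a power of two, and put $u=1+S_t$ on $\mathbb F_2^{nt}$. In characteristic two, $u^t=1+S_t^t=0$.

Start with $A_0=U_0=\mathbb F_2^{nt}$. Suppose the outcomes so far confine the basis string to the affine subspace $A_j$, with direction space $U_j$. Let $U_{j+1}$ be the linear span of $uA_j$, which is known from the record. Measure the coset $A_{j+1}$ of $U_{j+1}$ that contains the string. This is a measurement of $Z$-type parities.

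On the branch containing $\mathbf x$, we have $U_{j+1}=uU_j+\operatorname{span}\{u\mathbf x\}$. By induction,

$$U_j=u^j\mathbb F_2^{nt}+\operatorname{span}\{u\mathbf x,\dots,u^j\mathbf x\}. \tag{5}$$

These spaces are nested. After $t$ steps we obtain

$$A=\mathbf x+U,\qquad U=\operatorname{span}\{u\mathbf x,\dots,u^{t-1}\mathbf x\}. \tag{6}$$

The polynomials $1+S_t^i$ span the same space as $u,\dots,u^{t-1}$. Hence $A$ is the affine hull of the cyclic class of $\mathbf x$, and it is $S_t$-invariant. The possible sets $A$ are the leaves of a decision tree, so they form a partition, and Eq. (6) holds for every $\mathbf x\in A$. This proves Observation 1.

For example, when $t=4$ the first layer measures $\mathbf c=\mathbf x_1+\mathbf x_2+\mathbf x_3+\mathbf x_4$. The second measures $\mathbf x_1+\mathbf x_3$ modulo $\mathbf c$. At the end, at most three qubits are unmeasured.

*Reading out the shift—*Let $r=\dim U$. If $r=0$, then $A=\{\mathbf x\}$ with $S_t\mathbf x=\mathbf x$, and we output $f=1$ and $\mathbf b=\mathbf x_1$.

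Otherwise, choose $\mathbf v$ uniformly from $U\setminus\{0\}$. Measure the pair $\{\mathbf y,\mathbf y+\mathbf v\}\subseteq A$ by parity checks, and then measure $X^{\mathbf v}$, obtaining $\sigma=\pm1$. Let $\nu\in\{0,1,2\}$ be the number of strings $\mathbf z$ in the pair with $S_t\mathbf z=\mathbf z+\mathbf v$. Output

$$f=\tfrac12(2^r-1)\,\nu\,\sigma, \tag{7}$$

and let $\mathbf b$ be a uniformly random block of $\mathbf y$. When $f\ne0$, the two strings have the same blocks up to order, so the choice of $\mathbf y$ within the pair is irrelevant.

*Circuit compilation—*Identify $\mathbb F_2^{nt}$ with $\mathbb F_2^n\otimes\mathbb F_2[u]/(u^t)$. Passing to the basis $1,u,\dots,u^{t-1}$ costs $O(nt^2)$ CNOT gates. In this basis, $u^j\mathbb F_2^{nt}$ consists of blocks $j,\dots,t-1$.

Once $A_j$ is known, the unmeasured qubits are these blocks and at most $j$ others. By Eq. (5), $U_{j+1}$ is spanned by the blocks after block $j$ and by at most $j+1$ known vectors on the other unmeasured qubits. Gaussian elimination with $O(t(n+t))$ CNOTs turns these vectors into coordinate vectors. The qubits outside $U_{j+1}$ are then measured.

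For the readout, $O(t)$ CNOTs turn $\mathbf v$ into a coordinate vector. That qubit is measured in the $X$ basis and the rest in the $Z$ basis. The total is $O(t^2(n+t))$ gates. No auxiliary qubit or reset is used.

---

## SUPPLEMENTAL MATERIAL

### I. Proof of Theorem 1 in the main text

#### A. Unbiasedness

Fix $V$ and let $\Sigma=(V\rho V^\dagger)^{\otimes t}$. Given $\mathbf v$, the pair $\{\mathbf y,\mathbf y'\}$ with $\mathbf y'=\mathbf y+\mathbf v$ and the sign $\sigma$ occur with probability

$$\tfrac12(\Sigma_{\mathbf y\mathbf y}+\Sigma_{\mathbf y'\mathbf y'})+\sigma\operatorname{Re}\Sigma_{\mathbf y\mathbf y'}.$$

Each unordered pair in $A$ corresponds to one $\mathbf v$, which is chosen with probability $1/(2^r-1)$. By Eq. (7), the pair contributes $\nu\,Q_{\mathbf b}(\mathbf y)\operatorname{Re}\Sigma_{\mathbf y\mathbf y'}$ to $\mathbb E[f\,1_{\mathbf b}\mid V]$, where $1_{\mathbf b}$ indicates the output $\mathbf b$.

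Now sum over pairs and over $A$, including the case $r=0$. Each $\mathbf z$ is counted once, together with its partner $S_t\mathbf z$. Using Eq. (1),

$$\mathbb E[f\,1_{\mathbf b}\mid V]=\sum_{\mathbf z}Q_{\mathbf b}(\mathbf z)\operatorname{Re}\Sigma_{\mathbf z,S_t\mathbf z}=\langle\mathbf b|V\rho^tV^\dagger|\mathbf b\rangle .$$

It follows that $\mathbb E\widehat{\rho^t}=\mathcal M^{-1}(\mathcal M(\rho^t))=\rho^t$ and $\mathbb Ef=\operatorname{tr}(\rho^t)$.

#### B. Variance

The value $f^2$ does not depend on $\sigma$. To compute its mean, we may therefore draw $\mathbf z$ with probability $\Sigma_{\mathbf z\mathbf z}$ and then draw $\mathbf v$. There are three cases.

- If $S_t\mathbf z=\mathbf z$, then $f^2=1$.
- If $S_t^2\mathbf z=\mathbf z\neq S_t\mathbf z$, then $u^2\mathbf z=0$. So $r=1$, $\nu=2$, and $f^2=1$.
- Otherwise $\nu=1$ for the two choices $\mathbf v=\mathbf z+S_t^{\pm1}\mathbf z$, and $\nu=0$ for all others. The mean of $f^2$ is $(2^r-1)/2$.

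Since $r\le t-1$, in all cases the mean is at most $\kappa_t$. Thus

$$\mathbb E[f^21_{\mathbf b}\mid V]\le\kappa_t\operatorname{tr}(\Sigma Q_{\mathbf b})=\kappa_t\langle\mathbf b|V\rho V^\dagger|\mathbf b\rangle .$$

This gives $\mathbb Ef^2\le\kappa_t$ and $\mathbb E[\operatorname{tr}(O\widehat{\rho^t})^2]\le\kappa_t\,\mathbb E[\operatorname{tr}(O\hat\rho)^2]$. The last expectation is at most $\|O_0\|_{\mathrm{sh},\mathcal E}^2+\|O\|_\infty^2$, which proves Eq. (2). ∎

### II. Permutations under adaptive Pauli measurements

A *Pauli tree* on $m$ qubits measures $m$ independent, mutually commuting Pauli operators, each chosen according to the earlier outcomes. Its leaves form an orthonormal basis $\{|\phi\rangle\}$.

We use the following normal form (Ref. [12]; see also the proof of Proposition 2 in Ref. [10]). The classical output of any stabilizer operation can be sampled by choosing a Pauli tree on its input qubits at random, independently of the input, running it, and post-processing the leaf.

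Take $m=nk+\tau$. Label Pauli operators by vectors in the symplectic space $\mathbb V=\mathbb F_2^{2m}$. A permutation $\pi\in\mathfrak S_k$ acts on the replicas as a unitary, and on $\mathbb V$ by permuting the $k$ blocks of length $2n$.

Along the branch to $\phi$, let $w_1,\dots,w_m$ be the measured labels and $W_j=\operatorname{span}\{w_1,\dots,w_j\}$. The space $L=W_m$ is Lagrangian. Call step $j$ *lossy for $\pi$* if

$$w_j+\pi w_j\notin W_{j-1}+\pi W_{j-1}. \tag{S1}$$

Let $s_\phi(\pi)$ be the number of such steps.

#### A. Contraction at lossy steps

**Lemma S1.** *For every Pauli tree, $\tau$-qubit state $\omega$, permutation $\pi$, and $s\ge0$,*

$$d^{-k}\sum_{\phi:\,s_\phi(\pi)\ge s}\big|\langle\phi|\pi\otimes\omega|\phi\rangle\big|\le2^{(3\tau-s)/2}.$$

*Proof.* Let $C=\pi\otimes P'$ for a Pauli operator $P'$ on the extra qubits. This is a Clifford unitary that acts on labels as $\pi$. To a node with projector $\Pi$, assign the potential

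$$a(\Pi)=\operatorname{tr}(\Pi C\Pi C^\dagger)=\|\Pi C\Pi\|_2^2 .$$

If the node measures $P$, with label $w_j$, its children $\Pi_\pm=\Pi(1\pm P)/2$ satisfy

$$a(\Pi_+)+a(\Pi_-)=\tfrac12a(\Pi)+\tfrac12\operatorname{tr}(\Pi P\,C\,\Pi P\,C^\dagger).$$

The left side is at most $a(\Pi)$, since pinching does not increase the Hilbert–Schmidt norm.

The Pauli expansions of $\Pi P$ and $C\Pi PC^\dagger$ are supported on $w_j+W_{j-1}$ and $\pi w_j+\pi W_{j-1}$. At a lossy step these cosets are disjoint, so the total potential is halved. The root has potential $2^m$. Induction over the tree gives

$$\sum_\phi2^{s_\phi(\pi)}|\langle\phi|C|\phi\rangle|^2\le2^m .$$

There are $2^m$ leaves. By Cauchy–Schwarz, the sum of $|\langle\phi|C|\phi\rangle|$ over those with $s_\phi(\pi)\ge s$ is at most $2^{m-s/2}$.

Finally, expand $\omega=2^{-\tau}\sum_{P'}c_{P'}P'$. We have $\sum c_{P'}^2\le2^\tau$, hence $\sum|c_{P'}|\le2^{3\tau/2}$. The triangle inequality and $2^m=d^k2^\tau$ finish the proof. ∎

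#### B. Counting lossy steps

**Lemma S2.** *Let $k\ge2$. On every branch $\phi$ of a Pauli tree:*

*(a) If the order of $\pi$ is not a power of two, then $s_\phi(\pi)\ge n$.*

*(b) The permutations with $s_\phi(\pi)\le n/k^3$ generate a 2-group.*

*Proof.* Let $G\le\mathfrak S_k$ have a given set of generators. Let $F$ be the set of steps that are lossy for at least one generator. Let $E$ be the smallest $G$-invariant subspace containing $w_j$ for all $j\in F$.

We claim that each $W_j+E$ is $G$-invariant, and that $G$ acts trivially on $(W_j+E)/(W_{j-1}+E)$. We use induction on $j$. If $j\in F$, the quotient is zero. If $j\notin F$, then for every generator $\pi$,

$$w_j+\pi w_j\in W_{j-1}+\pi W_{j-1}\subseteq W_{j-1}+E .$$

This proves the claim.

Thus $G$ acts on $(L+E)/E$ by unitriangular matrices over $\mathbb F_2$, and such matrices form a 2-group. Any $h\in G$ of odd order $o$ therefore acts trivially on this quotient. Put

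$$e=h+h^2+\dots+h^{o-1}.$$

Since $o-1$ is even, we obtain

$$eL\subseteq E. \tag{S2}$$

The operator $1+e$ is the averaging projector onto the fixed space of $h$. So $e$ is an idempotent, it is self-adjoint for the symplectic form, and its kernel is that fixed space.

For any self-adjoint idempotent $e'$, the kernel is nondegenerate, and $L\cap\ker e'$ is an isotropic subspace of it. Consequently,

$$\dim e'L\ge\tfrac12\dim\mathbb V-\tfrac12\dim\ker e'=\tfrac12\operatorname{rank}e'. \tag{S3}$$

(a) Take the single generator $\pi$, so that $|F|=s_\phi(\pi)$. Choose a cycle of $\pi$ whose length $\ell$ is not a power of two. The element $h=\pi^{2^k}$ has odd order and acts nontrivially on this cycle.

Let $e'$ be $e$ composed with the coordinate projection onto the replicas of this cycle. It is a self-adjoint idempotent commuting with $\pi$. The labels of these replicas form the module $\mathbb F_2^{2n}\otimes\mathbb F_2[X]/(X^\ell-1)$, with $\pi$ acting as $X$. On this module, $e'$ is multiplication by a nonzero idempotent.

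Let $p\ge1$ be the dimension of the ideal generated by that idempotent. Then $\operatorname{rank}e'=2np$, and each vector in the image of $e'$ generates a submodule of dimension at most $p$. The module $e'E$ has $|F|$ generators, and $e'L\subseteq e'E$ by Eq. (S2). Equation (S3) gives $np\le|F|\,p$.

(b) Suppose the claim fails. Pick permutations from the set one at a time, each outside the group generated so far. Stop when the generated group $G$ is no longer a 2-group. Every choice at least doubles the order, and a 2-subgroup of $\mathfrak S_k$ has order at most $2^{k-1}$. So at most $k$ generators are chosen, and $|F|\le n/k^2$.

The operators by which $\mathfrak S_k$ acts on $\mathbb V$ span a space of dimension at most $k^2+1$. Hence $\dim E\le(k^2+1)|F|<2n$.

On the other hand, $G$ contains some $h\ne1$ of odd order. It has a cycle of length at least three, so $\operatorname{rank}e\ge4n$. Equations (S2) and (S3) give $\dim E\ge2n$, a contradiction. ∎

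### III. Hard instances

For a finite nonnegative vector $\lambda$ with $|\lambda|:=\sum_i\lambda_i\le1$, let

$$\rho_\lambda=\sum_i\lambda_i|\psi_i\rangle\langle\psi_i|+(1-|\lambda|)\frac{\mathbb I}{d},$$

where the $\psi_i$ are independent Haar-random unit vectors. Set $q_1=1$ and $q_\ell(\lambda)=\sum_i\lambda_i^\ell$ for $\ell\ge2$. Let $q_\pi$ be the product of $q_\ell$ over the cycle lengths of $\pi$. Then

$$q_\pi(\lambda)\le|\lambda|^{\#\{\text{points moved by }\pi\}}. \tag{S4}$$

For a function $H$ on $[0,1]$, write $I_m(H)=\int_0^1mx^{m-1}H(x)\,dx$. Note that $I_m(1_{[0,a]})=a^m$.

#### A. Matching the dyadic moments

**Lemma S3.** *If $t\ge3$ is not a power of two, there is $\gamma_t>0$ with the following property. For all integers $J\ge1$ and all $\theta\in(0,1]$, there are $\lambda,\mu$ with $|\lambda|,|\mu|\le\theta$ such that*

$$q_{2^j}(\lambda)=q_{2^j}(\mu)\quad(1\le j\le J),\qquad q_t(\lambda)-q_t(\mu)\ge\gamma_t\,\theta^tJ^{1-t}.$$

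*Proof.* Let $F$ be the component of $x^t$ orthogonal to $x^2,x^4,\dots,x^{2^J}$ in $L^2[0,1]$. The Müntz distance formula [13] states that

$$\|F\|_2=\frac1{\sqrt{2t+1}}\prod_{j=1}^J\frac{|t-2^j|}{t+2^j+1}.$$

All factors lie in $(0,1)$, and their distances from one are summable. So $\|F\|_2\ge c$ for a constant $c>0$ depending only on $t$.

Let $F_\pm$ be the positive and negative parts of $F$, and define

$$H_\pm(x)=\frac{J}{\|F\|_2}\int_x^1F_\pm .$$

These functions are nonincreasing and take values in $[0,J]$. By Fubini's theorem, $I_m(H_+-H_-)$ vanishes for $m=2,4,\dots,2^J$ and equals $J\|F\|_2$ for $m=t$.

Write $H_+-H_-=\lfloor H_+\rfloor-\lfloor H_-\rfloor+H_0$, so that $|H_0|\le1$. Each $\lfloor H_\pm\rfloor$ is a sum of at most $J$ indicators $1_{[0,a]}$.

We replace $H_0$ by a step function, using the classical argument for the Markov moment problem [14]. Consider the vectors $(I_m(H))_m$ with $m\in\{1,t,2,4,\dots,2^J\}$, as $H$ ranges over measurable functions with $|H|\le1$. They form a compact convex set. Starting from the vector of $H_0$, increase the coordinate $m=1$ until the boundary is reached, at some function $\chi$.

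A supporting hyperplane there gives a nonzero polynomial $p$, with at most $J+2$ monomials, such that $\chi$ maximizes $\int pH$. Hence $\chi=\operatorname{sign}p$ almost everywhere. By Descartes' rule of signs, $\chi$ is constant on at most $J+2$ intervals. The indicator of each interval is a difference $1_{[0,a]}-1_{[0,a']}$.

Now expand $\lfloor H_+\rfloor-\lfloor H_-\rfloor+\chi$ in such indicators, and sort their endpoints by sign. We obtain two lists, each with at most $2J+2\le4J$ numbers in $[0,1]$. Their power sums agree at orders $2,\dots,2^J$ and differ by at least $cJ$ at order $t$. Multiplying both lists by $\theta/(4J)$ proves the lemma with $\gamma_t=4^{-t}c$. ∎

#### B. Reduction to one round

Define

$$Y_\lambda=d^{-k}\sum_{\pi\in\mathfrak S_k}q_\pi(\lambda)\,\pi,\qquad\Delta=\sup\sum_\phi\big|\langle\phi|(Y_\lambda-Y_\mu)\otimes\omega|\phi\rangle\big|,$$

where the supremum is over Pauli trees and $\tau$-qubit states $\omega$. Note that $1\le\operatorname{tr}Y_\lambda\le1+k!/d$.

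**Lemma S4.** *Suppose $q_t(\lambda)-q_t(\mu)>4\epsilon$ and $d\ge100(t+1)/\epsilon$. If a $(k,\tau)$-protocol with $M$ rounds estimates $\operatorname{tr}(\rho^t)$ to error $\epsilon$, then*

$$0.3\le2N^2/d+M\Delta. \tag{S5}$$

*Proof.* We first show that the protocol distinguishes the two ensembles. Let $B=\sum_i\lambda_i|\psi_i\rangle\langle\psi_i|$. The mean value theorem gives

$$0\le\operatorname{tr}\rho_\lambda^t-\operatorname{tr}B^t\le(t/d)\operatorname{tr}\rho_\lambda^{t-1}\le t/d .$$

In the expansion of $\operatorname{tr}B^t$, the constant index tuples contribute $q_t(\lambda)$. Every other tuple contains at least two overlaps $\langle\psi_i|\psi_j\rangle$ with $i\ne j$. By Cauchy–Schwarz, the product of two such overlaps has mean modulus at most $1/d$.

Thus $\mathbb E|\operatorname{tr}\rho_\lambda^t-q_t(\lambda)|\le(t+1)/d$. By Markov's inequality, the estimate lies within $2\epsilon$ of $q_t(\lambda)$ with probability at least $2/3-0.01$. The same holds for $\mu$. The two distributions of the record therefore have total variation distance at least $0.3$.

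Next we decouple the rounds. Let $\tilde\rho$ be $\rho_\lambda$ with each $\psi_i$ replaced by $g_i/\sqrt d$, where $g_i$ is a standard complex Gaussian vector. Wick's formula gives $\mathbb E\tilde\rho^{\otimes k}=Y_\lambda$, so $Y_\lambda\ge0$.

A full record has a POVM element $\Lambda_1\otimes\dots\otimes\Lambda_M$ with $\Lambda_j\ge0$. Each $\operatorname{tr}(\Lambda_j\tilde\rho^{\otimes k})$ is a sum of squared moduli of holomorphic polynomials. These polynomials are homogeneous in every $g_i$ and have total degree at most $k$.

Bombieri's inequality [15], in Gaussian form, states that $\mathbb E|p_1p_2|^2\ge\mathbb E|p_1|^2\,\mathbb E|p_2|^2$ for homogeneous holomorphic polynomials. Applying it term by term,

$$\mathbb E\prod_j\operatorname{tr}(\Lambda_j\tilde\rho^{\otimes k})\ge\prod_j\operatorname{tr}(\Lambda_jY_\lambda).$$

Consider a term on the left whose polynomial has degree $m_i$ in $g_i$. Returning to unit vectors divides its mean by $\prod_i\prod_{l<m_i}(1+l/d)$, which is at most $e^{N^2/(2d)}$.

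So every record has at least $1-N^2/d$ times the probability it would have if each round independently received $Y_\lambda/\operatorname{tr}Y_\lambda$. These two experiments are therefore within total variation distance $N^2/d$.

Finally, for nonnegative vectors $a,b$ with $\|a\|_1,\|b\|_1\ge1$, the normalized vectors have total variation distance at most $\|a-b\|_1$. By the normal form of Sec. II, replacing $Y_\lambda$ by $Y_\mu$ in one round costs at most $\Delta$, whatever the earlier record. Summing over rounds proves Eq. (S5). ∎

### IV. Proof of Theorem 2 in the main text

Apply Lemma S3 with $J=\lfloor\log_2k\rfloor$ and $\theta=1/(2k)$. For $c_t=\gamma_t2^{-t}/5$, the gap in $q_t$ exceeds $4\epsilon$.

If the order of $\pi\in\mathfrak S_k$ is a power of two, then all its cycle lengths lie in $\{1,2,\dots,2^J\}$. In this case $q_\pi(\lambda)=q_\pi(\mu)$, and the term cancels in $Y_\lambda-Y_\mu$.

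Every other $\pi$ has $s_\phi(\pi)\ge n$ on all branches, by Lemma S2(a). Lemma S1 then gives

$$\Delta\le2^{(3\tau-n)/2}\sum_\pi\big[q_\pi(\lambda)+q_\pi(\mu)\big].$$

At most $k^l$ permutations move exactly $l$ points. By Eq. (S4), $\sum_\pi q_\pi\le\sum_{l\ge0}(k\theta)^l=2$. Thus $\Delta\le4\cdot2^{(3\tau-n)/2}$.

Suppose $N<2^{(n-3\tau)/2}/10$. Since $M\le N/2$, the right side of Eq. (S5) is less than $0.02+0.2$, a contradiction. ∎

### V. Proof of Theorem 3 in the main text

If $t$ is a power of two, Theorem 1 and Chebyshev's inequality give $N_t(\epsilon)=O(\epsilon^{-2})$. For the converse, use diagonal rank-two states whose larger eigenvalues are $3/4$ and $3/4+\Theta(\epsilon)$. Distinguishing them is the same as distinguishing two coins with these biases, which takes $\Omega(\epsilon^{-2})$ samples.

From now on, $t$ is not a power of two.

#### A. Comparison on a Sylow subgroup

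For $G\le\mathfrak S_N$, let $Z_G(\lambda)=\sum_{\pi\in G}q_\pi(\lambda)\,\pi$.

**Lemma S5.** *Suppose $|\lambda|,|\mu|\le1/8$ and $q_{2^j}(\lambda)=q_{2^j}(\mu)$ for $1\le j\le J$. Let $\beta=N\,2^{-2^{J+1}}/8$. For every Sylow 2-subgroup $G$ of $\mathfrak S_N$, both $Z_G(\lambda)$ and $Z_G(\mu)$ are positive, and*

$$Z_G(\lambda)\ge(1-\beta)Z_G(\mu).$$

*Proof.* Let $G_h$ be the automorphism group of the complete binary tree with $2^h$ leaves. It has order $2^{2^h-1}$. Every Sylow 2-subgroup of $\mathfrak S_N$ is a direct product of such groups acting on disjoint sets of replicas. So $Z_G$ is a tensor product of operators $Z_h:=Z_{G_h}$.

Separate the elements that exchange the two halves of the tree:

$$Z_h=Z_{h-1}\otimes Z_{h-1}+B_h .$$

The operator $B_h$ is Hermitian. It contains $2^{2^h-2}$ permutations, each of which moves all $2^h$ points. By Eq. (S4), $\|B_h\|_\infty\le4^{-2^h}/4$.

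Starting from $Z_0=\mathbb I$, induction gives $Z_h\ge2\cdot2^{-2^h}\,\mathbb I$. It follows that

$$(1-\beta_h)Z_{h-1}^{\otimes2}\le Z_h\le(1+\beta_h)Z_{h-1}^{\otimes2},\qquad\beta_h=2^{-2^h}/16 .$$

For $h\le J$ we have $Z_h(\lambda)=Z_h(\mu)$. Inequalities between positive operators are preserved by tensor products. In comparing $Z_G(\lambda)$ with $Z_G(\mu)$, each tree node of height $h>J$ therefore costs a factor

$$\frac{1-\beta_h}{1+\beta_h}\ge1-2\beta_{J+1}.$$

There are fewer than $N$ such nodes. ∎

#### B. Lower bound

Let $J$ be the largest integer with $\gamma_t8^{-t}J^{1-t}>4\epsilon$, so that $J=\Theta(\epsilon^{-1/(t-1)})$. Take $\lambda,\mu$ from Lemma S3 with $\theta=1/8$. Consider a single round with $k=N\ge2$.

Fix a Pauli tree and a state $\omega$. By Lemma S2(b), each leaf $\phi$ has a Sylow 2-subgroup $G_\phi$ containing every $\pi$ with $s_\phi(\pi)\le n/N^3$. Define

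$$a_\phi=d^{-N}\langle\phi|Z_{G_\phi}(\lambda)\otimes\omega|\phi\rangle,$$

and define $b_\phi$ in the same way from $\mu$.

Each $\pi\notin G_\phi$ has $s_\phi(\pi)>n/N^3$, and $q_\pi\le1$. Applying Lemma S1 to each of the $N!$ permutations gives

$$\sum_\phi\big|\langle\phi|Y_\lambda\otimes\omega|\phi\rangle-a_\phi\big|\le\eta:=N!\;2^{(3\tau-n/N^3)/2},$$

and likewise for $\mu$.

Lemma S5, applied in both directions, gives $|a_\phi-b_\phi|\le\beta(a_\phi+b_\phi)$. This holds leaf by leaf, so the dependence of $G_\phi$ on the outcome causes no difficulty. Summing over leaves,

$$\Delta\le2\eta+\beta\,(\operatorname{tr}Y_\lambda+\operatorname{tr}Y_\mu+2\eta).$$

Let $n\to\infty$ with $N$ fixed and $\tau=o(n)$. Then $\eta\to0$ and both traces tend to one. Equation (S5) yields $0.3\le2\beta$, and hence

$$N\ge2^{2^{J+1}}=\exp\exp\Omega\big(\epsilon^{-1/(t-1)}\big).$$

For $\tau=0$, the error terms are already negligible when $n\ge CN^5$ for a large constant $C$ and $d\ge100(t+1)/\epsilon$.

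#### C. Upper bound

Fix $\xi\in(0,1/4)$ and $R=\lceil2/\xi\rceil$. Let $m$ be the least power of two with $2^{2-m}\le\xi^{(t+1)R+t}$. Put

$$m_i=2^im\quad(0\le i\le R),\qquad\zeta=2^{-m-R}\xi^{m_R}.$$

**Lemma S6.** *If two probability vectors have power sums within $\zeta$ of each other at all orders $m_0,\dots,m_R$, then their power sums at order $t$ differ by $O(\xi^{t-1})$.*

*Proof.* Let $H(x)$ be the number of entries of the first vector that exceed $x$, minus the same number for the second. Then $|H(x)|\le1/x$, and $I_j(H)$ is the difference of the power sums at order $j$.

On $(\xi,1)$, the function $H$ has at most $R$ jumps. So there are $z_1<\dots<z_l$ in this interval, with $l\le R$, such that $w(x)H(x)$ has constant sign there almost everywhere, where $w(x)=\prod_i(x-z_i)$.

Consider the determinant $\det[y_a^{m_b-1}]_{a,b=0}^l$ with $(y_0,\dots,y_l)=(x,z_1,\dots,z_l)$. By the bialternant formula, it equals a Vandermonde determinant times a Schur polynomial, and Schur polynomials have nonnegative coefficients [16]. After rescaling, we obtain a linear combination $p$ of the monomials $x^{m_b-1}$ of the form $p=w\,g$. Here $g$ is nonzero, has nonnegative coefficients, is divisible by $x^{m-1}$, and has degree less than $m_R$.

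Normalize $g(2\xi)=1$. Then:

- $g\ge1$ on $[2\xi,1]$;
- $g(x)\le(x/2\xi)^{m-1}$ on $[0,2\xi]$;
- the absolute values of the coefficients of $p$ sum to at most $2^Rg(1)\le2^R\xi^{-m_R}$.

The third property and the hypothesis give $|\int_0^1pH|\le2^{-m}$. The second property and $|w|\le1$ give $\int_0^\xi|pH|\le2^{1-m}$. Since $pH$ has constant sign on $(\xi,1)$, the first property yields

$$\int_{2\xi}^1|wH|\le\Big|\int_\xi^1pH\Big|\le2^{2-m}.$$

The points within distance $\xi^{t+1}$ of some $z_i$ contribute at most $R\xi^t$ to $\int_{2\xi}^1|H|$. At all other points $|w|\ge\xi^{(t+1)R}$, so these contribute at most $\xi^t$ by the choice of $m$. Therefore

$$|I_t(H)|\le t\int_0^{2\xi}x^{t-2}\,dx+t(R+1)\xi^t=O(\xi^{t-1}).\qquad∎$$

The protocol uses Theorem 1 to estimate each $\operatorname{tr}(\rho^{m_i})$ within $\zeta/2$, with failure probability at most $1/(3R+3)$. It then outputs the $t$-th power sum of any probability vector that agrees with all these estimates within $\zeta/2$. With probability at least $2/3$, the spectrum of $\rho$ is such a vector.

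By Lemma S6, a suitable $\xi=\Theta(\epsilon^{1/(t-1)})$ makes the error at most $\epsilon$. By Chebyshev's inequality, the number of samples is $O(R^2m_R2^{m_R}\zeta^{-2})$. Since $m=O(R\log(1/\xi))$ and $m_R=2^Rm$, this is $\exp\exp O(\epsilon^{-1/(t-1)})$, independently of $n$. This completes the proof of Theorem 3. ∎
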